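# Grammars for Modal Clauses: Intractability and the Role of Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way of seeking tractable reasoning is to restrict the shape of formulae by a grammar. Bienvenu (2009) compared six such definitions of clauses for the modal logic $\mathcal K$, found entailment intractable for each, and suggested that no reasonable definition could do better. We settle this question for regular tree grammars which treat all variables alike and have no truth constants. Suppose that every formula is equivalent to a conjunction of clauses. We show that entailment between clauses is PSPACE-complete whenever the grammar uses only unate connectives (such as $\neg,\wedge,\vee,\to$) and if-then-else. It is also PSPACE-complete, for arbitrary Boolean connectives, whenever clauses are closed under disjunction. In the second half of the paper, we show that exclusive or escapes these bounds. A simple grammar based on the Boolean ring representation expresses all of $\mathcal K$ and has polynomial-time entailment, even under any fixed set of global axioms. It yields a definition of clauses with polynomial-time entailment whose prime implicates are, up to equivalence, those of Bienvenu's preferred definition.

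## 1. Introduction

Much of the usefulness of propositional clauses comes from two facts: every formula is a conjunction of clauses, and entailment between clauses is easy to test. Compilation into prime implicates relies on both. The first ensures that no information is lost, and the second allows a query to be answered by scanning a list (Darwiche & Marquis, 2002).

Bienvenu (2009) asked whether these facts carry over to the modal logic $\mathcal K$, a notational variant of the description logic $\mathcal{ALC}$ with one role. She examined six grammars for modal clauses. Four of them can represent every formula, and all four have PSPACE-complete entailment. Since the other two are intractable as well, she suggested that no reasonable definition has polynomial-time entailment. Tractability was recovered in a refined normal form (Bienvenu, 2008), but that form is defined by semantic side conditions and can be doubly exponentially large.

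The question reaches beyond prime implicates. The trade-off between expressiveness and tractability (Levesque & Brachman, 1987) is usually demonstrated one language at a time. Expressive power alone does not imply hardness, because the translation into a language may be very expensive. Propositional decision trees, for instance, are defined by a grammar, express every Boolean function, and have polynomial-time entailment. One would like to know whether modal logic has such a language.

We consider all grammars in the format of Bienvenu's definitions, namely regular tree grammars with one symbol standing for an arbitrary variable and no truth constants. Our results are as follows.

1. Suppose that a grammar uses only unate connectives and if-then-else, and that every formula is equivalent to a conjunction of its members. Then entailment between its members is PSPACE-complete, even with a fixed consequent (Theorem 3). Nothing is assumed about the cost of translating into the grammar.
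2. Under the same expressiveness assumption, a grammar closed under disjunction has PSPACE-complete entailment whatever its connectives (Theorem 6).
3. With exclusive or, there is a grammar which expresses every formula and has polynomial-time entailment, also under any fixed global axiom (Theorems 7 and 9). It gives a definition of clauses and terms satisfying six of Bienvenu's seven criteria and all five of her requirements on prime implicates (Theorem 11).

Earlier lower bounds concern particular languages (e.g. Chen & Lin, 1994; Donini, Lenzerini, Nardi, & Nutt, 1997), or fragments in which chosen operators may be nested freely (Hemaspaandra, Schnoor, & Schnoor, 2010; see Bezhanishvili, ten Cate, Ganguly, & Meier, 2026, for a survey). A grammar can also control the nesting, which is how normal forms are defined. From this literature we borrow the device of simulating truth constants by variables (Lewis, 1979). Berkholz, Kuske, and Schwarz (2024) showed that the choice of Boolean connectives affects the succinctness of modal logic. Our boundary differs from theirs, as if-then-else falls on the same side as the unate connectives.

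On the positive side, the Boolean ring representation of modal formulae is due to Foret (1988), who derived a canonical form from a rewrite system. Our entailment algorithm uses the linear-algebraic method developed for weighted automata (Schützenberger, 1961; Seidl, 1990) and for identity testing (Raz & Shpilka, 2005).

After some preliminaries, Section 3 presents the lower bounds, and Section 4 presents the tractable grammar and its application to prime implicates. Full proofs are collected in the appendix.

## 2. Preliminary Definitions and Notation

We assume the Kripke semantics of $\mathcal K$ (Blackburn, de Rijke, & Venema, 2001). A *connective* is a non-constant Boolean function. Formulae are built from a countably infinite set of variables by connectives and the operators $\Box$ and $\Diamond$. A formula is *standard* if its connectives are among $\neg,\wedge,\vee$. We write $\oplus$ for exclusive or, $|\varphi|$ for the length of $\varphi$, and $\delta(\varphi)$ for its modal depth.

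The symbol $\models$ denotes local consequence, and $\equiv$ denotes equivalence. We write $\varphi\models_\tau\psi$ if $\varphi\to\psi$ holds throughout every model in which $\tau$ holds everywhere. In description logic terms, this is subsumption with respect to a TBox.

Satisfiability of standard formulae is PSPACE-complete (Ladner, 1977). The upper bound holds for every finite set of connectives, since the usual algorithm needs space polynomial in the number of distinct subformulae.

**Definition 1.** A *grammar* has finitely many nonterminals, a start symbol $q_0$, and finitely many productions $q::=E$. Here $E$ is built from nonterminals and the symbol $a$ by connectives, $\Box$, and $\Diamond$. Each occurrence of $a$ independently stands for an arbitrary variable. We let $\mathcal L(q)$ be the set of formulae derived from $q$, and call $\mathcal L=\mathcal L(q_0)$ the *language* of the grammar.

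As in Bienvenu's language, $\top$ and $\bot$ are not primitive. The proofs are unchanged if $a$ may also stand for these constants, but a production may not require one.

Her criteria for literals, clauses, and terms are the following.

- **P1** Negation is applied only to variables.
- **P2** There is no $\wedge$ in clauses, no $\vee$ in terms, and neither in literals.
- **P3** Each clause is a disjunction of literals, and each term a conjunction of literals.
- **P4** Up to equivalence, negation preserves literals and exchanges clauses and terms.
- **P5** Each formula is equivalent both to a finite conjunction of clauses and to a finite disjunction of terms.
- **P6** Literals, clauses, and terms are recognizable in polynomial time.
- **P7** Entailment between two clauses, or two terms, is decidable in polynomial time.

Her preferred definition **D4** takes as literals the propositional literals and all $\Box\psi$ and $\Diamond\psi$ with $\psi$ a standard formula in negation normal form. Its clauses and terms are arbitrary disjunctions and conjunctions of literals.

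A *prime implicate* of $\varphi$ is a logically strongest clause entailed by $\varphi$, and prime implicants are defined dually. Bienvenu (2009, Theorem 9) proves that **D4** has five properties, called **Finiteness**, **Covering**, **Equivalence**, **Implicant-Implicate Duality**, and **Distribution**. The first three imply that a formula has finitely many prime implicates up to equivalence, that each clause it entails follows from one of them, and that it is equivalent to their conjunction. All five depend only on the classes of clauses and terms up to equivalence.

## 3. Grammars with Intractable Entailment

Our first lower bound applies to connectives which can always be made to behave like a conjunction of the arguments responsible for their value.

**Definition 2.** An $r$-ary connective $o$ is *conjunctive* if for every $z\in\{0,1\}^r$ there are a set $I$ of positions and a vector $e$ agreeing with $z$ on $I$ such that:

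- **(C1)** $o$ takes the value $o(z)$ on every vector which agrees with $z$ on $I$;
- **(C2)** among the vectors which agree with $e$ outside $I$, only $e$ gives the value $o(z)$.

Every monotone connective is conjunctive: choose $I$ minimal subject to (C1), and let $e$ equal $1-o(z)$ outside $I$. Negating arguments preserves the property, so all *unate* connectives (those monotone or antitone in each argument) are conjunctive. This covers every connective of arity at most two except $\oplus$ and $\leftrightarrow$.

If-then-else is also conjunctive. For $z=(1,b,b')$, take $I=\{1,2\}$ and $e=(1,b,1-b)$. The other case is symmetric.

**Theorem 3.** *Let $\mathcal L$ be the language of a grammar whose connectives are conjunctive.*

1. *If every formula is equivalent to a finite conjunction of members of $\mathcal L$, then there is a fixed $\lambda_0\in\mathcal L$ such that deciding $\lambda\models\lambda_0$ for $\lambda\in\mathcal L$ is PSPACE-complete.*
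2. *If every formula is equivalent to a finite disjunction of members of $\mathcal L$, then entailment between members of $\mathcal L$ is PSPACE-complete. So is deciding whether a member of $\mathcal L$ entails a certain fixed **D4**-clause.*

**Corollary 4.** *Unless P = PSPACE, no definition of clauses and terms by grammars with conjunctive connectives satisfies both **P5** and **P7**.*

The theorem applies in particular when every formula is equivalent to a single member of $\mathcal L$. The next example shows that it cannot be proved by embedding a hard problem at some fixed modal depth.

**Example 5.** Let $l$ range over propositional literals, and consider

$$F::=T\mid F\vee F\qquad\qquad T::=l\mid\Box F\mid\Diamond F\mid l\wedge T\mid\Diamond F\wedge T.$$

This is disjunctive normal form at every level, with at most one box per term. It expresses every formula. To test a conjunction of $r$ such formulae for satisfiability, we try each choice of one term per formula. For each diamond, we then recurse on at most $r+1$ formulae of smaller depth. Hence entailment of a fixed formula takes polynomial time at every fixed depth. By Theorem 3, it is PSPACE-complete for a suitable fixed formula when the depth is unbounded.

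Two difficulties arise in proving Theorem 3. First, the grammar need not allow us to conjoin many constraints. We obtain conjunctions from the semantics instead, by laying out a path of diamonds and attaching one boxed constraint at each step. With the right numbers of boxes, all the constraints take effect at the end of the path. Expressiveness guarantees that some derivation, possibly an enormous one, contains this arrangement.

Second, shortening that derivation leaves unwanted subformulae which the productions force upon us. We neutralize them using two variables that imitate the truth constants. The constraints which fix these variables contain unwanted subformulae of their own, so we schedule them such that each relies only on its predecessors.

All six of Bienvenu's classes of clauses are closed under disjunction. For such classes, the connectives are irrelevant.

**Theorem 6.** *Let $\mathcal L$ be the language of a grammar with arbitrary connectives. Suppose that every formula is equivalent to a finite conjunction of members of $\mathcal L$, and that $\lambda\vee\lambda'\in\mathcal L$ whenever $\lambda,\lambda'\in\mathcal L$. Then validity and entailment for $\mathcal L$ are PSPACE-complete.*

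## 4. A Grammar with Tractable Entailment

Unless P = PSPACE, a grammar satisfying **P5** and **P7** must therefore use a non-conjunctive connective, and its clauses cannot be syntactically closed under disjunction. We now show that these two concessions suffice.

### 4.1 Parity Formulae

*Parity formulae* $X$ and *monomials* $M$ are defined by

$$X::=M\mid X\oplus X\qquad\qquad M::=l\mid\Box X\mid l\wedge M\qquad\qquad l::=a\mid\neg a.$$

Thus a monomial contains at most one outermost box. In contrast with a canonical form, we do not ask that monomials be consistent, ordered, or distinct.

**Theorem 7.** *Given parity formulae $F$ and $G$, parity formulae equivalent to $\neg F$, $F\wedge G$, $F\vee G$, $\Box F$, and $\Diamond F$ can be computed in polynomial time. Every standard formula $\varphi$ can be translated into an equivalent parity formula in time $2^{O(|\varphi|)}$.*

**Example 8.** We have $\Box a\vee\Box b\equiv\Box a\oplus\Box b\oplus\Box(a\wedge b)$ and $\Diamond a\wedge\Box b\equiv\Box b\oplus\Box(\neg a\wedge b)$.

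The second equivalence explains why the proof of Theorem 3 does not apply. The conjunction of a diamond and a box is obtained only because the arguments of two boxes are related to each other. It cannot be obtained by filling two positions independently.

**Theorem 9.** *For parity formulae $F,G$ and a standard formula $\tau$, one can decide $F\models_\tau G$ in time $2^{O(|\tau|)}\cdot(|F|+|G|)^{O(1)}$. In particular, $F\models G$ is decidable in polynomial time.*

The axiom $\tau$ is unrestricted, and the degree of the polynomial does not depend on it. Together with Theorem 3, this gives an exact boundary for the familiar connectives.

**Corollary 10.** *Assume P $\ne$ PSPACE, and let $B$ be a set of connectives of arity at most two containing $\neg$ and $\wedge$. Some grammar over $B$ expresses every formula and has polynomial-time entailment if and only if $B$ contains $\oplus$ or $\leftrightarrow$.*

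### 4.2 Clauses, Terms, and Prime Implicates

We place parity formulae behind the modal operators, allowing one $\Diamond$-literal per clause and one $\Box$-literal per term:

$$\mathbf D_\oplus\qquad\begin{aligned}L&::=l\mid\Box X\mid\Diamond X\\ C&::=L\mid l\vee C\mid\Box X\vee C\\ T&::=L\mid l\wedge T\mid\Diamond X\wedge T\end{aligned}$$

**Theorem 11.** *Definition $\mathbf D_\oplus$ satisfies **P1** and **P3**–**P7**. Up to equivalence, it has the same clauses, terms, prime implicates, and prime implicants as **D4**. It therefore satisfies **Finiteness**, **Covering**, **Equivalence**, **Implicant-Implicate Duality**, and **Distribution**.*

Here **P1** is meant as stated in Section 2, although $\oplus$ can of course simulate negation. Likewise, **P3** says that every clause is a disjunction of literals. The converse fails, as Theorem 6 leads us to expect. The remaining criterion **P2** is already incompatible with **P1** and **P5** in the standard language (Bienvenu, 2009, Theorem 5).

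Bienvenu observed that merely listing the **D4** prime implicates of formulae does not make entailment easier. Our results show how general this obstacle is, and how to avoid it.

**Corollary 12.** *If formulae are represented by lists of their $\mathbf D_\oplus$ prime implicates, then entailment between formulae, and entailment of $\mathbf D_\oplus$-clauses, are decidable in time polynomial in the representations. For every class of clauses satisfying the hypotheses of Theorem 3(1) or Theorem 6, entailment between formulae so represented is PSPACE-hard.*

## 5. Conclusion and Future Work

We have shown that the intractability found by Bienvenu is shared by every grammar which satisfies **P5** and uses conjunctive connectives. We have also shown that exclusive or removes it without changing the notion of prime implicate. The cost moves to the translation, which is single exponential for parity formulae and cannot take polynomial time unless P = PSPACE.

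Several questions remain. Our results do not classify all connectives of higher arity. For instance, the ternary not-all-equal connective is not conjunctive, yet fixing one of its arguments never yields $\oplus$ or $\leftrightarrow$. We have not treated grammars which require truth constants at particular positions. Finally, we do not know whether satisfiability alone must be hard under the hypothesis of Theorem 3(2). The disjunctive formulae of Janin and Walukiewicz (1995) are no counterexample, since writing them with $\Box$ and $\Diamond$ requires repeating subformulae in a way that a grammar cannot enforce.

## Appendix A. Proofs

For the lower bounds, we fix a grammar. By the usual normalization, we may assume that every $\mathcal L(q)$ is non-empty and that all productions have the form $q::=a$, $q::=\Box q'$, $q::=\Diamond q'$, or $q::=o(q_1,\dots,q_r)$. A *derivation* is a parse tree whose nodes are labelled by nonterminals in accordance with the productions. Each $\mathcal L(q)$ is closed under replacing variables by variables. Finite data depending only on the grammar will be built into our reductions.

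By a *world* we mean a pointed model. We write $\langle V;S\rangle$ for a new root at which exactly the variables in $V$ are true and whose successors are disjoint copies of the worlds in $S$. If $x=\langle V;S\rangle$, then $x+y$ denotes $\langle V;S\cup\{y\}\rangle$.

For each formula $\psi$, let $\mathrm{Mod}(\psi)$ consist of one world satisfying $\psi\wedge\chi$ for every $\chi$ consistent with $\psi$. A formula which is true throughout $\mathrm{Mod}(\psi)$ is then entailed by $\psi$.

Fix variables $t$ and $f$, and put

$$\pi_0=t\wedge\neg f,\qquad\qquad\pi_{k+1}=\pi_0\wedge\Diamond t\wedge\Box\pi_k.$$

Note that $\pi_{k+1}\models\pi_k\wedge\Box\pi_k$. A model is *uniform* if every world has a successor and satisfies $\pi_0$. Worlds of uniform models satisfy every $\pi_k$, and they all agree on formulae over $\{t,f\}$.

We prove Theorem 3 through six lemmas. Only Lemmas 3.4 and 3.6 restrict the connectives.

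**Lemma 3.1** *There is a number $c$ such that, for each nonterminal $q$ and each $b\in\{0,1\}$, some formula $q^b\in\mathcal L(q)$ has truth value $b$ at every world satisfying $\pi_c$.*

*Proof.* Let $\psi$ have depth at most $k$. We claim that its variable occurrences can be replaced by $t$ and $f$ so that it has value $b$ at all worlds satisfying $\pi_k$. For a variable this is clear. For a connective, choose an input vector giving value $b$, and apply induction to the arguments. For $\Box\chi$ or $\Diamond\chi$, apply induction to $\chi$, using $\pi_k\models\Diamond t\wedge\Box\pi_{k-1}$. Now choose one formula from each $\mathcal L(q)$, and let $c$ bound their depths. ∎

We call a world *pinned* if it satisfies $\pi_c$.

A *type* is a pair $p=(q,b)$ of a nonterminal and a *sign* $b\in\{0,1\}$. We put $\mathcal L(q,1)=\mathcal L(q)$ and $\mathcal L(q,0)=\{\neg\psi\mid\psi\in\mathcal L(q)\}$.

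A node of a derivation which has been given a sign has a type. It *holds* at a world if the truth value of its subformula there equals its sign. Its *signed formula* is its subformula, negated if the sign is 0.

The child of a signed modal node always receives the same sign as that node. The modal node is *universal* if it is $\Box$ with sign 1 or $\Diamond$ with sign 0, and *existential* otherwise. Thus a universal node holds exactly when its child holds at all successors, and an existential node exactly when its child holds at some successor.

A *pattern* consists of a derivation together with the following data.

- A non-empty set of pairwise incomparable nodes, called *holes*, each the child of a modal node. The holes and their ancestors form the *spine*.
- A sign for each spine node.
- For each spine node $v$ which carries a connective $o$ and is not a hole, a vector $e$ that agrees with the signs of the spine children of $v$. We require that, among the vectors agreeing with $e$ on the other children, $e$ is the one and only vector on which $o$ equals the sign of $v$.

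Discarding some but not all of the holes, while keeping the vectors, again gives a pattern.

For $k\ge1$, a *$k$-hole* is a hole with exactly $k$ modal nodes strictly above it, all universal. An *exit* is a hole with exactly one modal node strictly above it, which is existential. A *$(p,k,\mu,p')$-pattern* has root type $p$ and one exit, of type $p'$. Its other holes are $k$-holes whose types form the multiset $\mu$. We write $-$ in place of $p'$ for patterns with no exit.

To *fill* a pattern, we give each hole a new signed formula from the language of its type. We also replace each non-spine child of a non-hole spine node by $q^b$, where $q$ is the child's nonterminal and $b$ is its entry in $e$. The result is the new signed formula of the root, and it belongs to $\mathcal L(p)$.

**Lemma 3.2** *Let $E$ result from filling a $(p,k,\mu,p')$-pattern with $Y$ at the exit and with formulae whose conjunction is $H$ at the $k$-holes.*

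1. *If $x_0\to\dots\to x_k$ is a path, $x_0\models E$, and $x_0,\dots,x_{k-1}$ are pinned, then $x_k\models H$.*
2. *Every pinned world satisfying $E$ satisfies $\Diamond Y$.*
3. *In a uniform model, every world satisfying $\Diamond Y\wedge\Box^kH$ satisfies $E$.*

*Without an exit, statements 1 and 3 hold with $\Diamond Y$ omitted.*

*Proof.* At a pinned world, the non-spine children of a connective node have the values prescribed by $e$. Hence the node holds there if and only if all its spine children do. Statements 1 and 2 follow by descending from the root to each hole.

For statement 3, let $x$ satisfy $\Diamond Y\wedge\Box^kH$. The parent of the exit holds at $x$. By upward induction, each spine node other than the exit holds at all worlds reachable from $x$ in $i$ steps, where $i$ is the number of modal nodes strictly above it. ∎

**Lemma 3.3** *Fix a bound on $|\mu|$. In time polynomial in $k$, one can decide whether a $(p,k,\mu,p')$-pattern exists. If it does, one can construct a pattern whose fillings have size $O(k)$ apart from the contents of the holes. The same holds for patterns without an exit.*

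*Proof.* Only the spine, with its productions and vectors, needs to be found. The *summary* of a spine node records:

- its type;
- the number of universal nodes strictly above it, or the fact that it is the exit;
- the multiset of types of the $k$-holes at or below it;
- whether the exit is at or below it.

There are $O(k)$ summaries, and being a pattern of the required kind is a local condition on the summaries of a node and its spine children. We mark the realizable summaries bottom-up, as in the emptiness test for tree automata, and record the first justification of each. The resulting spine repeats no summary along a branch, and it has at most $|\mu|+1$ branches. So it has $O(k)$ nodes. ∎

A multiset $\{p_1,\dots,p_m\}$ of types is *sufficient* for a formula $\theta$ if $\theta\equiv H_1\wedge\dots\wedge H_m$ for some $H_i\in\mathcal L(p_i)$. We call the grammar *generating* if every formula is equivalent to a combination of members of $\mathcal L$ by $\wedge$ and $\vee$. Both hypotheses of Theorem 3 imply this.

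**Lemma 3.4** *Suppose that the grammar is generating and its connectives are conjunctive. Let $\theta_1,\dots,\theta_n$ be formulae, and let $k_1,\dots,k_n\ge2$. Then there are types $p_1,\dots,p_{n+1}$ such that:*

- *there is a $((q_0,1),1,\emptyset,p_1)$-pattern;*
- *for each $j\le n$, there is a $(p_j,k_j,\mu_j,p_{j+1})$-pattern with $\mu_j$ sufficient for $\theta_j$.*

*Proof.* We first define the *support* of a node $v$ at a world $x$. Start at $v$. At a connective node whose children have values $z$ at $x$, choose $I$ and $e$ as in Definition 2, and visit the children in $I$. Stop at variables and modal nodes, which we call the *atoms* of the support. Sign each visited node by its value at $x$.

By (C1) and (C2), the vector $e$ meets the requirement on patterns for any choice of spine children within $I$. By (C1), we also have:

> (∗) If all atoms of the support hold at a world $x'$, then $v$ holds at $x'$.

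Removing a successor cannot make a variable or a universal node cease to hold. Hence (∗) implies:

> (∗∗) If $v$ holds at $\langle V;S\rangle+w$ but not at $\langle V;S\rangle$, then its support at the former world has an existential atom whose child holds at $w$ and at no member of $S$.

*The test formulae and their models.* Take a new variable $g$, and put

$$\Phi_{n+1}=\neg g,\qquad\qquad\Phi_j=\neg g\wedge\Box(g\to\Box^{k_j-1}\theta_j)\wedge\Diamond\Phi_{j+1}.$$

We define worlds $w_j\models\Phi_j$, starting with $w_{n+1}=\langle\emptyset;\emptyset\rangle$. For $j\le n$ and $k=k_j$, let

$$x^j_{k-1}=\langle\{g\};\mathrm{Mod}(\theta_j)\rangle,\qquad x^j_i=\langle\{g\};\{x^j_{i+1}\}\rangle\quad(1\le i<k-1),$$

$$w_j^-=\langle\emptyset;\{x^j_1\}\cup\mathrm{Mod}(\neg g\wedge\neg\Phi_{j+1})\rangle,\qquad w_j=w_j^-+w_{j+1}.$$

Then $w_j\models\Phi_j$, whereas $w_j^-\models\neg g\wedge\neg\Phi_j$. We will construct the types $p_j$ together with formulae $\alpha_j\in\mathcal L(p_j)$ such that

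$$w_j\models\alpha_j\qquad\text{and}\qquad\alpha_j\wedge\neg g\models\Phi_j.\tag{1}$$

*The first pattern.* The formula $\Diamond\Phi_1$ is false at $w=\langle\emptyset;\mathrm{Mod}(\neg\Phi_1)\rangle$ and true at $w+w_1$. As the grammar is generating, the same is true of some member of $\mathcal L$. Apply (∗∗) to the root of its derivation, and take the resulting child as the exit. Let $p_1$ be the type of this child and $\alpha_1$ its signed formula. Then $\alpha_1$ is true at $w_1$ and false throughout $\mathrm{Mod}(\neg\Phi_1)$, so (1) holds for $j=1$.

*The exit of pattern $j$.* Suppose that (1) holds for $j$. Take a derivation whose root has type $p_j$ and signed formula $\alpha_j$, and fix a support of the root at $w_j$. By (1), the root fails to hold at $w_j^-$. So (∗∗) supplies an exit, whose type and signed formula we call $p_{j+1}$ and $\alpha_{j+1}$. This formula is true at $w_{j+1}$ and false throughout $\mathrm{Mod}(\neg g\wedge\neg\Phi_{j+1})$. This gives (1) for $j+1$.

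*The other holes of pattern $j$.* Write $k=k_j$, $x_0=w_j$, and $x_i=x^j_i$ for $1\le i<k$. Let $Z_0$ contain just the root. For $i<k$, let $Z_{i+1}$ consist of the children of the universal atoms in the supports at $x_i$ of the nodes in $Z_i$. For $i=0$ we use the support already fixed. Each node of $Z_{i+1}$ holds at all successors of $x_i$, so the signs assigned at consecutive stages agree.

Taking $Z_k$ and the exit as holes gives a $(p_j,k,\mu_j,p_{j+1})$-pattern. Let $H$ be the conjunction of the signed formulae of $Z_k$. It remains to show that $H\equiv\theta_j$.

Since $H$ is true throughout $\mathrm{Mod}(\theta_j)$, we have $\theta_j\models H$. Conversely, let $y\models H$. Put $x'_k=y$, and $x'_i=x_i+x'_{i+1}$ for $i<k$. We show by downward induction that all nodes of $Z_i$ hold at $x'_i$.

For $i=k$, this is the choice of $y$. For $i<k$, consider the atoms of the supports at $x_i$. Variables and existential atoms still hold at $x'_i$. Universal atoms also hold, because their children lie in $Z_{i+1}$ and thus hold at the one new successor. We conclude by (∗).

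It follows that $x'_0\models\alpha_j\wedge\neg g$, and so $x'_0\models\Phi_j$ by (1). The successor $x'_1$ satisfies $g$, and $y$ is reachable from it in $k-1$ steps. Hence $y\models\theta_j$. ∎

The next lemma is the standard renaming of subformulae, with added constraints that keep worlds pinned. An *instance* of a formula is obtained by substituting variables for variables.

**Lemma 3.5** *There are a finite set $\Theta$ of formulae and a polynomial-time algorithm which maps each standard formula $\varphi$ to pairs $(d_1,\eta_1),\dots,(d_m,\eta_m)$, where $0\le d_i\le\delta(\varphi)$ and $\eta_i$ is an instance of a member of $\Theta$, such that:*

1. *If $\varphi$ is satisfiable, then some world of a uniform model satisfies every $\Box^{d_i}\eta_i$.*
2. *Suppose that $z$ is a world such that $z_{d_i}\models\eta_i$ for every $i$ and every path $z=z_0\to\dots\to z_{d_i}$ on which all worlds before the last are pinned. Then $\varphi$ is satisfiable.*

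*Proof.* Put $\varphi$ in negation normal form, and rename variables so that $t$ and $f$ do not occur. Take a new variable $r$, and a new variable $a_\psi$ for each subformula occurrence $\psi$. Output $(0,a_\varphi)$, and output $(d,\pi_c)$ for $0\le d\le\delta(\varphi)$. For each occurrence $\psi$ lying under $d$ modal operators, also output $(d,\eta)$ for the following formulae $\eta$:

| $\psi$ | $\eta$ |
|---|---|
| a literal | $a_\psi\to\psi$ |
| $\chi\wedge\chi'$ | $a_\psi\to a_\chi$ and $a_\psi\to a_{\chi'}$ |
| $\chi\vee\chi'$ | $a_\psi\to(a_\chi\vee a_{\chi'})$ |
| $\Box\chi$ | $a_\psi\to\Box(r\to a_\chi)$ |
| $\Diamond\chi$ | $a_\psi\to\Diamond(r\wedge a_\chi)$ |

For statement 1, take a model of $\varphi$, interpret each $a_\psi$ as $\psi$, and make $r$ true. Add a world at which $r$ and all $a_\psi$ are false, accessible from every world including itself. Finally, make $t$ true and $f$ false everywhere.

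For statement 2, the pairs $(d,\pi_c)$ show by induction on $d\le\delta(\varphi)$ that every world reachable from $z$ in $d$ steps is pinned. Hence $z$ satisfies every $\Box^{d_i}\eta_i$. Delete the edges leading to worlds where $r$ is false. By induction on $\psi$, if $\psi$ lies under $d$ modal operators, then $a_\psi$ implies $\psi$ at the worlds now reachable from $z$ in $d$ steps. So $\varphi$ holds at $z$. ∎

**Lemma 3.6** *Suppose that the grammar is generating and its connectives are conjunctive. From a standard formula $\varphi$, one can compute in polynomial time a formula $\lambda_\varphi\in\mathcal L$ such that:*

1. *If $\varphi$ is satisfiable, then $\lambda_\varphi$ is true at some world of a uniform model.*
2. *If $\lambda_\varphi\wedge\pi_{c+3}$ is satisfiable, then so is $\varphi$.*

*Proof.* Add $\pi_{c+1}$ to $\Theta$. By Dickson's lemma, a set of multisets over a finite set has finitely many minimal elements. So each $\theta\in\Theta$ has finitely many minimal sufficient multisets. For each of them, fix formulae $H_i$ witnessing sufficiency. Substituting variables in these formulae gives witnesses for any instance of $\theta$. All this data is independent of $\varphi$.

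*Construction.* Compute the pairs of Lemma 3.5, and put $n=2m$. For $1\le j\le n$, define

$$(k_j,\zeta_j)=\begin{cases}(n+1-j+d_i,\ \eta_i)&\text{if }j=2i-1,\\ (2,\ \pi_{c+1})&\text{if }j\text{ is even.}\end{cases}$$

Every $k_j$ is at least 2. Let $\theta_j\in\Theta$ be a formula of which $\zeta_j$ is an instance.

Apply Lemma 3.4, and discard holes so that each $\mu_j$ is minimal sufficient for $\theta_j$. This shows that a chain of patterns with minimal multisets exists. We can find such a chain in polynomial time. Indeed, Lemma 3.3 determines which pairs $(p_j,p_{j+1})$ are possible at each step, leaving a reachability problem in a graph with $n+1$ layers of constant size.

By Lemma 3.1, there is a formula $E_{n+1}\in\mathcal L(p_{n+1})$ of constant size which is true at pinned worlds. For $j=n,\dots,1$, obtain $E_j$ by filling pattern $j$, with $E_{j+1}$ at the exit and the witnesses for $\zeta_j$ at the other holes. Obtain $\lambda_\varphi=E_0$ by filling the initial pattern with $E_1$. Each $E_{j+1}$ is used once, so $\lambda_\varphi$ has size $O(\sum_jk_j)$.

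*Statement 1.* Let $y_{n+1}$ be the world given by Lemma 3.5(1). Add new worlds $y_0,\dots,y_n$ satisfying $\pi_0$, where the only successor of $y_j$ is $y_{j+1}$. The model remains uniform, and $y_j\models\Box^{k_j}\zeta_j$ for $1\le j\le n$. By Lemma 3.2(3) and downward induction, $y_j\models E_j$ for all $j$.

*Statement 2.* Let $y_0\models\lambda_\varphi\wedge\pi_{c+3}$. We construct a path $y_0\to\dots\to y_{n+1}$ of pinned worlds with $y_j\models E_j$.

Given $y_0,\dots,y_{j-1}$, Lemma 3.2(2) supplies a successor $y_j$ of $y_{j-1}$ satisfying $E_j$. If $j\le3$, then $y_j$ is pinned because $y_0\models\pi_{c+3}$. Otherwise, let $h$ be the even number in $\{j-3,j-2\}$, so that $2\le h\le n$. The worlds $y_h$ and $y_{h+1}$ are already known to be pinned. Lemma 3.2(1), applied to $E_h$, gives $y_{h+2}\models\pi_{c+1}$. Since $j$ is $h+2$ or $h+3$, the world $y_j$ is pinned.

Now put $z=y_{n+1}$, and consider a path $z=z_0\to\dots\to z_{d_i}$ whose worlds before the last are pinned. Let $j=2i-1$. Prefixing $y_j,\dots,y_n$ gives a path of length $k_j$, so $z_{d_i}\models\eta_i$ by Lemma 3.2(1). By Lemma 3.5(2), $\varphi$ is satisfiable. ∎

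**Proof of Theorem 3.** Membership in PSPACE was noted in Section 2.

For statement 1, write $\neg\pi_{c+3}$ as a conjunction of members of $\mathcal L$. Substituting $t$ for all variables other than $t$ and $f$ preserves both this equivalence and membership in $\mathcal L$. Worlds of uniform models satisfy $\pi_{c+3}$ and agree on formulae over $\{t,f\}$. Hence one conjunct $\lambda_0$ satisfies

$$\neg\lambda_0\models\pi_{c+3},\qquad\text{and $\lambda_0$ is false throughout every uniform model.}\tag{2}$$

By Lemma 3.6, $\lambda_\varphi\models\lambda_0$ if and only if $\varphi$ is unsatisfiable.

For statement 2, the set $\{\neg\kappa\mid\kappa\in\mathcal L\}$ is the language of a grammar satisfying the hypothesis of statement 1. By contraposition, entailment in $\mathcal L$ is PSPACE-hard. Moreover, Lemma 3.6 shows that $\lambda_\varphi\models\neg\pi_{c+3}$ if and only if $\varphi$ is unsatisfiable. The negation normal form of $\neg\pi_{c+3}$ is a **D4**-clause. ∎

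Corollary 4 is immediate. For Theorem 6, patterns with a single hole suffice, and these exist for all connectives. Let $R_k$ be the set of types $p$ for which there is a $((q_0,0),k,\{p\},-)$-pattern.

**Lemma 6.1** *Suppose that every formula is equivalent to a finite conjunction of members of $\mathcal L$. For each $k\ge1$, every formula $\theta$ is equivalent to a finite conjunction of members of $\bigcup_{p\in R_k}\mathcal L(p)$.*

*Proof.* By compactness, it suffices to find, for each world $y\models\neg\theta$, a formula $H$ in this union with $\theta\models H$ and $y\not\models H$.

Put $x_{k-1}=\langle\emptyset;\mathrm{Mod}(\theta)\rangle$, and $x_i=\langle\emptyset;\{x_{i+1}\}\rangle$ for $i<k-1$. Put $x'_k=y$, and $x'_i=x_i+x'_{i+1}$ for $i<k$. The formula $\neg\Box^k\theta$ is false at $x_0$ and true at $x'_0$, so the same is true of some $\lambda\in\mathcal L$. Give the root of its derivation the sign 0.

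We descend through the derivation, maintaining that a current node with $i<k$ modal nodes above it holds at $x_i$ but not at $x'_i$. Such a node is not a variable.

At a connective node, change the values of the children one at a time, from their values at $x_i$ to their values at $x'_i$. Consider the first change which alters the value of the connective. Let $e$ be the vector just before this change, and move to the child concerned, signed by its value at $x_i$. This meets the requirement on patterns.

A modal node must be universal, since $x'_i$ has all the successors of $x_i$. Its child holds at every successor of $x_i$ and fails at $x'_{i+1}$. We move to that child.

After $k$ modal nodes, we reach a $k$-hole whose signed formula is true throughout $\mathrm{Mod}(\theta)$ and false at $y$. ∎

**Proof of Theorem 6.** For each $\theta\in\Theta$ and each set $R$ of types, fix a representation of $\theta$ as a finite conjunction of members of $\bigcup_{p\in R}\mathcal L(p)$, whenever one exists. Also fix $\lambda_0$ as in (2). Its construction did not depend on the connectives.

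Given $\varphi$, compute the pairs $(d_i,\eta_i)$ of Lemma 3.5. For each $i$, compute $R_{d_i+1}$ by Lemma 3.3. Lemma 6.1 and our fixed representations express $\eta_i$ as a conjunction of boundedly many formulae $H$, each belonging to $\mathcal L(p)$ for some $p\in R_{d_i+1}$. For each such $H$, use Lemma 3.3 to construct a $((q_0,0),d_i+1,\{p\},-)$-pattern, and fill it with $H$.

In polynomial time, this produces formulae $\neg\lambda_1,\dots,\neg\lambda_N$ with all $\lambda_j\in\mathcal L$. Put $\lambda=\lambda_0\vee\lambda_1\vee\dots\vee\lambda_N$, which belongs to $\mathcal L$.

Suppose that $\varphi$ is satisfiable. Take the world of Lemma 3.5(1), and add a root satisfying $\pi_0$ which has that world as its only successor. By (2) and Lemma 3.2(3), this root falsifies $\lambda$.

Conversely, a world falsifying $\lambda$ is pinned and has a successor $z$, by (2). By Lemma 3.2(1), $z$ meets the hypothesis of Lemma 3.5(2), so $\varphi$ is satisfiable.

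Thus $\lambda$ is valid exactly when $\varphi$ is unsatisfiable. In particular, $\mathcal L$ contains a valid formula, and so validity reduces to entailment. ∎

**Proof of Theorem 7.** Let $N(F)$ count the monomials occurring as summands of $F$ or of a box argument at any depth in $F$. Define ${\sim}F=F\oplus a\oplus\neg a$ for a fixed variable $a$. Then ${\sim}F\equiv\neg F$ and $N({\sim}F)=N(F)+2$.

Define $F\cdot G$ as the $\oplus$-sum of all products of a summand of $F$ with a summand of $G$. The product of two monomials contains the literals of both, without repetition. If they have boxes $\Box Y$ and $\Box Y'$, it has the box $\Box(Y\cdot Y')$. If only one has a box, it keeps that box.

Since $\wedge$ distributes over $\oplus$ and $\Box$ distributes over $\wedge$, we have $F\cdot G\equiv F\wedge G$. By induction, $N(F\cdot G)\le N(F)N(G)$, because

$$1+N(Y)N(Y')\le(1+N(Y))(1+N(Y')).$$

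So the product is computable in polynomial time. The remaining operations are $\Box F$, $\ {\sim}\Box{\sim}F$, and ${\sim}({\sim}F\cdot{\sim}G)$.

Applying these operations along $\varphi$ yields a parity formula $F$ with $N(F)+2\le3^{|\varphi|}$, again by induction. Each monomial has $O(|\varphi|)$ literals, which gives the time bound. ∎

**Proof of Theorem 9.** Call a world a *$\tau$-world* if $\tau$ holds throughout its model. By Theorem 7, it suffices to decide whether a single parity formula $F$ is true at some $\tau$-world.

We work over the two-element field and write $\odot$ for the coordinatewise product of vectors. This product is bilinear. Hence the span of $U\odot U'=\{u\odot u'\mid u\in U,\ u'\in U'\}$ can be computed by Gaussian elimination from bases of the spans of $U$ and $U'$.

Rewrite $\Diamond$ in $\tau$ as $\neg\Box\neg$, and let $\Box\sigma_1,\dots,\Box\sigma_k$ be the box subformulae of $\tau$. The *profile* of a world is the vector of truth values of $\sigma_1,\dots,\sigma_k$. The profile and the truth value of $\tau$ are determined by the valuation $\nu$ of the variables of $\tau$ together with the vector $b$ of truth values of the $\Box\sigma_j$. We denote them by $\sigma[\nu,b]$ and $\tau[\nu,b]$. The set of profiles of $\tau$-worlds is computable in time $2^{O(|\tau|)}$ by type elimination (Pratt, 1979).

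Let $\mathcal Y_0$ be the list containing just $F$. Let $\mathcal Y_{i+1}$ list the box arguments of the summands of the formulae in $\mathcal Y_i$. For a world $x$, let $v_i(x)$ consist of a coordinate equal to 1, followed by the truth values at $x$ of the formulae in $\mathcal Y_i$. Put

$$A_i(s)=\operatorname{span}\{v_i(x)\mid x\text{ is a $\tau$-world with profile }s\}.$$

Then $F$ is true at some $\tau$-world if and only if some $A_0(s)$ contains a vector with $F$-coordinate 1.

We compute bases of these spaces by downward induction on $i$. For $i=\delta(F)+1$, the list $\mathcal Y_i$ is empty. So $A_i(s)$ has dimension 1 or 0, according to whether $s$ is the profile of a $\tau$-world. Now suppose that the spaces $A_{i+1}(s)$ are known.

*Combining successors.* Let $B(b)$ be the span of all products $\bigodot_{y\in S}v_{i+1}(y)$, where $S$ is a finite set of $\tau$-worlds whose profiles have product $b$. The empty product is the all-ones vector $\mathbf 1$. By bilinearity, these spaces form the least family of subspaces satisfying

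$$\mathbf 1\in B(\mathbf 1),\qquad\qquad B(b)\odot A_{i+1}(s)\subseteq B(b\odot s).$$

We compute them by saturation. There are at most $2^k(|F|+1)$ increases in dimension.

If $x$ has successor set $S$, then $b$ lists the values of the $\Box\sigma_j$ at $x$. Likewise, $u=\bigodot_{y\in S}v_{i+1}(y)$ lists 1 and the values at $x$ of $\Box Y$ for $Y\in\mathcal Y_{i+1}$. An infinite $S$ gives the same two products as some finite subset. Conversely, take any finite set $S$ of $\tau$-worlds and any root valuation whose restriction $\nu$ satisfies $\tau[\nu,b]=1$. Placing this root above $S$ gives a $\tau$-world.

*Adding the valuation.* Consider the summands of the formulae in $\mathcal Y_i$, together with one empty monomial that is always true. Their values at $x$ form the vector

$$P(u)\odot z_{a_1,x(a_1)}\odot\dots\odot z_{a_n,x(a_n)}.$$

Here $a_1,\dots,a_n$ are the variables of $F$. The linear map $P$ gives each monomial the coordinate of its box, or the first coordinate if it has no box. The vector $z_{a,\varepsilon}$ is 0 exactly at the monomials containing a literal falsified by $a=\varepsilon$.

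The vector $v_i(x)$ is the image of the displayed vector under a linear map $R$, which copies the coordinate of the empty monomial and adds up the summands of each formula. Therefore

$$A_i(s)=\sum_{\substack{\nu,\,b:\ \tau[\nu,b]=1\\ \sigma[\nu,b]=s}}R\Big(\operatorname{span}\big(P(B(b))\odot Z^\nu_{a_1}\odot\dots\odot Z^\nu_{a_n}\big)\Big),$$

where $Z^\nu_a=\{z_{a,\nu(a)}\}$ if $a$ occurs in $\tau$, and $Z^\nu_a=\{z_{a,0},z_{a,1}\}$ otherwise.

Each span is computed one factor at a time, keeping only a basis. There are $2^{O(|\tau|)}$ pairs $(\nu,b)$, there are $O(|F|)$ levels, and all vectors have length $O(|F|)$. This proves the bound. For $F\models G$, take $\tau=a\vee\neg a$. ∎

**Proof of Corollary 10.** If $B$ contains neither $\oplus$ nor $\leftrightarrow$, then its connectives are unate, and Theorem 3 applies. Otherwise use Theorems 7 and 9, writing $X\oplus X$ as $\neg(X\leftrightarrow X)$ if necessary. ∎

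**Proof of Theorem 11.** Properties **P1**, **P3**, and **P6** are visible in the grammar. Property **P4** follows from $\neg\Box X\equiv\Diamond{\sim}X$ and $\neg\Diamond X\equiv\Box{\sim}X$, and this negation takes polynomial time.

In a **D4**-clause, we can merge the diamonds using $\Diamond\psi\vee\Diamond\psi'\equiv\Diamond(\psi\vee\psi')$, move the resulting diamond to the end, and translate the modal arguments by Theorem 7. This gives an equivalent $\mathbf D_\oplus$-clause. Conversely, expanding $\oplus$ and passing to negation normal form turns a $\mathbf D_\oplus$-clause into a **D4**-clause. Terms are treated dually. Hence **P5** and the five properties of prime implicates are inherited from **D4** (Bienvenu, 2009, Theorems 6 and 9).

For **P7**, note that $\lambda\models\lambda'$ if and only if $\ell\wedge\neg\lambda'$ is unsatisfiable for each disjunct $\ell$ of $\lambda$. This conjunction can be written with at most two boxes, which we merge by one product. It then has the form

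$$\gamma\wedge\Diamond Y_1\wedge\dots\wedge\Diamond Y_m\wedge\Box Z,$$

where $\gamma$ is a conjunction of propositional literals and $Y_1,\dots,Y_m,Z$ are parity formulae. If there is no box, we take $Z=a\oplus\neg a$. This formula is unsatisfiable exactly when $\gamma$ or some $Y_i\cdot Z$ is unsatisfiable (Bienvenu, 2009, Theorem 1(3)). These tests take polynomial time by Theorems 7 and 9. Entailment between terms reduces to entailment between clauses by negation. ∎

**Proof of Corollary 12.** By **Covering**, a formula entails a $\mathbf D_\oplus$-clause exactly when one of its listed prime implicates does. By **Equivalence**, it entails a second formula exactly when it entails every prime implicate of that formula. Each of these comparisons takes polynomial time by **P7**.

For the lower bound, every clause is its own unique prime implicate up to equivalence. So entailment between one-element lists is PSPACE-hard by Theorem 3 or Theorem 6. ∎
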